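# Compression of Wide Deep Networks for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized linear classifiers on Gaussian mixtures are known to tolerate sparsification and one-bit quantization. We prove compression theorems for deep nonlinear networks with arbitrary data, measuring the error $\varepsilon$ relative to the product of the spectral norms of the layers. First, at fixed depth $L$ and fixed $\varepsilon$, every ReLU network of width $m$ can be stored with $o(1)$ bits per weight and evaluated with matrices of rank $o(m)$. Second, suppose that training, by any method, ends within squared Frobenius distance $R$ of a Gaussian initialization. Then a polynomial-time algorithm reduces the width to $R\cdot\mathrm{poly}(L/\varepsilon)$, however large $m$ is. For ReLU networks it can also make every weight equal to $\pm1$. The exponent of $R$ is optimal. It follows that the sample complexity of such networks is independent of the width and the input dimension, also under label corruption.

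## 1 INTRODUCTION

Trained neural networks can often be shrunk and quantized with little loss of accuracy. Akhtiamov, Ghane and Hassibi [1] asked for methods that compress a deep network while preserving its performance. As a first step they analyzed a linear classifier trained on a Gaussian mixture with corrupted labels. This paper takes up the question for deep networks themselves. We show that every sufficiently wide ReLU network is compressible by an arbitrarily large factor. For networks trained from a random initialization, the size after compression is governed by how far the weights have moved, and the original width plays no role.

## 2 RELATED WORKS AND OUR CONTRIBUTION

The analysis in [1] uses the convex Gaussian min-max theorem. It has been extended to several classes [2, 3], and one-bit quantization has been analyzed for random features, whose hidden layers are not trained [4].

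Most guarantees for trained deep networks approximate each hidden representation, and so they need it to be compressible. This is ensured by noise stability [5], by decaying spectra [6], or by having fewer calibration points than neurons [7]. The rounding method of [8] is analyzed for the linearized network, and [9] trades compressibility against the widths of the layers.

On the statistical side, the bound of [10] needs about $m^2$ samples for networks with bounded spectral norms, and about $mR$ samples near an initialization. The bound of [11] uses Frobenius norms, which are of order $\sqrt m$ at a random initialization. Sharper bounds in terms of distance from initialization are known for smooth activations [12] and for two layers [13]. Nagarajan and Kolter [14] asked whether distance from a random initialization controls capacity independently of the width, and proved this for linear networks.

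Our contributions, which to our knowledge are new, are the following:

- All wide ReLU networks can be compressed to a vanishing number of bits per weight (Theorem 1).
- Near a Gaussian initialization, the width can be reduced to $O(R)$ and the weights to $\pm1$, uniformly over all outcomes of training (Theorems 2–4).
- The question of [14] has a positive answer for ReLU networks of every depth (Theorem 5).
- No smaller power of $R$ suffices (Theorem 6).

Several ingredients are borrowed. Conditioning on a few random observations and applying the entropy chain rule is the pinning argument of [15, 16]. Adding noise to the weights comes from PAC-Bayes analysis [17], and sampling neurons is Maurey's method [18]. A description of trained layers as low-rank plus Gaussian is known after a fixed number of gradient steps [19]. Unbiased random networks built from independent copies appear in [12]. Polynomial estimators guided by a pilot sample, and lower bounds by moment matching, are used in [20]. Products of two sign matrices are used in practice [21], and we construct them from the Riesz products of [22].

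## 3 PRELIMINARIES

### 3.1 Networks

A network with $L$ hidden layers of width $m$ and input dimension $d\le m$ has weights $\theta=(W_1,\dots,W_L,v)$. It computes
$$h_0(x)=x,\qquad h_l(x)=\phi_l(W_lh_{l-1}(x)),\qquad f_\theta(x)=v^Th_L(x)$$
and predicts $\mathrm{sign}\,f_\theta(x)$. Each $\phi_l$ acts entrywise, is $1$-Lipschitz and vanishes at $0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for universal constants. Let
$$\mathcal B=\{\theta:\ \|W_l\|\le1\text{ for all }l,\ \|v\|\le1\}.$$
This is only a normalization. Dividing each $W_l$ by $b_l$ and replacing $\phi_l(t)$ by $\phi_l(c_lt)/c_l$, where $c_l=b_1\cdots b_l$, divides the output by $c_L$ and leaves ReLU unchanged. Errors are therefore measured on the scale of the normalized margins of [10].

Inputs follow an arbitrary distribution $\mu$ on the unit ball, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. If $\|f-\hat f\|_\mu\le\varepsilon$, then $\mathbb P(y\hat f(x)\le0)\le\mathbb P(yf(x)\le\delta)+\varepsilon^2/\delta^2$ for any labels $y\in\{\pm1\}$ and any $\delta>0$.

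### 3.2 Random initialization

**Definition 1.** Let $W_l^0$ have independent $\mathcal N(0,s_l^2/m)$ entries, with $0\le s_l\le1$. For $R\ge1$ put
$$\mathcal F_R=\Big\{f_\theta:\ \theta\in\mathcal B,\ \sum_{l}\|W_l-W_l^0\|_F^2\le R\Big\}.$$

The distribution $\mu$ is fixed before $W^0$ is drawn, but $\theta$ may depend on $W^0$ in any way. No linearization is involved: already $R=O(1)$ allows changes of order one in every hidden representation, as in the feature-learning regime of [19].

### 3.3 Mean-field layers

**Definition 2.** For a matrix $V$ with $\|V\|\le1$, the *state* of a vector $h$ is
$$\mathrm{st}_V(h)=\big(V^Th,\ \|h-VV^Th\|\big).$$

Since $\frac34\le\sigma^2+(1-\sigma^2)^2\le1$ for $\sigma\in[0,1]$, the map $\mathrm{st}_V$ is $1$-Lipschitz and $\|h\|^2\le\frac43\|\mathrm{st}_V(h)\|^2$.

Fix an activation $\phi$, a number $s\in[0,1]$, and matrices $M,U$ with $m$ rows, where $U$ has at most $T\ge1$ orthonormal columns. For a state $a=(w,\rho)$ put
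$$H(a,\xi)=\phi\big(Mw+s\rho\,\xi/\sqrt m\big).$$
With $\xi\sim\mathcal N(0,I_m)$, the *mean-field layer* is
$$\Psi(a)=(\bar w,\bar\rho),\qquad \bar w=U^T\,\mathbb EH(a,\xi),\qquad\bar\rho^2=\mathbb E\|H(a,\xi)-U\bar w\|^2.$$

**Lemma 1.**

1. If $\|M\|\le1$, then $\Psi$ is $1$-Lipschitz and $\|\Psi(a)\|^2=\mathbb E\|H(a,\xi)\|^2\le\|a\|^2$.
2. If the law of $\xi'$ has relative entropy $\kappa$ with respect to $\mathcal N(0,I_m)$, then
$$\big(\mathbb E\|\mathrm{st}_U(H(a,\xi'))-\Psi(a)\|^2\big)^{1/2}\le\frac{\rho}{\sqrt m}\big(4\sqrt T+\sqrt{2\kappa}\big).$$

### 3.4 Approach and intuition

A Gaussian matrix acting on isotropic inputs has no cheap approximation, so the layers cannot be approximated one at a time. Our compressed networks preserve only the output.

- **Arbitrary networks.** We replace each matrix by a cheap unbiased estimate with large noise. The noise averages out in the output, provided that no activation turns it into bias. We redesign the activations so that this holds.
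- **Networks near initialization.** Suppose the law of the weights is within relative entropy $K$ of a Gaussian law, and reveal the forward passes of $T$ random inputs in turn. A typical pass uses only $K/T$ of the entropy. If $K/T\ll m$, each layer acts as fresh Gaussian noise outside the span of the earlier activations. We keep its action on that span and regenerate the noise.

## 4 MAIN RESULTS

### 4.1 Precise results

The first theorem assumes nothing about how the weights were obtained.

**Theorem 1 (Arbitrary networks).** For every $L$ and $\varepsilon,\eta>0$ there is $m_0$ such that the following holds for $m\ge m_0$. There is a ReLU architecture with biases that has at most $\eta m^2$ weights and reads its input through at most $\eta m$ linear forms. For every $\mu$ there is a list of at most $2^{\eta m^2}$ networks with this architecture such that every ReLU network $f_\theta$ with $\theta\in\mathcal B$ is within $\varepsilon$ of a member of the list in $\|\cdot\|_\mu$.

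The $m_0$ given by the proof is enormous. The next three theorems have polynomial bounds.

**Theorem 2 (Master theorem).** Let $\gamma$ be the law of weights with independent entries, distributed as $\mathcal N(0,s_l^2/m)$ in $W_l$ and as $\mathcal N(0,s_{L+1}^2/m)$ in $v$, where $0<s_l\le1$. Let $\theta$ be random, with a law of relative entropy at most $K$ with respect to $\gamma$. If $CL^2T\le k\le m$, the scheme of Section 5.1 returns a network $\hat f$ with
$$\Big(\mathbb E\big[\mathbf 1_{\theta\in\mathcal B}\|f_\theta-\hat f\|_\mu^2\big]\Big)^{1/2}\le CL\sqrt{\frac Tk}+\sqrt{\frac{2LK}{mT}}.$$
For ReLU this holds with or without the binarization step.

**Theorem 3 (Width reduction).** Fix $\mu$, $R\ge1$ and $\varepsilon\in(0,1]$. With probability at least $1-e^{-mR}$ over $W^0$, every $f\in\mathcal F_R$ is within $\varepsilon$ in $\|\cdot\|_\mu$ of a network with the same depth, the same activations, and width at most
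$$CL^5R\,\varepsilon^{-6}.$$
A randomized polynomial-time algorithm finds it with probability at least $1/2$ from the trained weights and $CL^3R\varepsilon^{-4}$ unlabeled inputs. The algorithm uses the $s_l$ but not $W^0$.

**Theorem 4 (One bit per weight).** For ReLU, Theorem 3 also holds with approximants of the form $\kappa g$. Here $\kappa>0$ does not depend on $f$, and $g$ is a fully connected ReLU network all of whose weights are $\pm1$. It has at most $2L+2$ hidden layers, width at most $CL^7R\varepsilon^{-8}$, and at most
$$C\big(L^5R\varepsilon^{-6}d+L^{13}R^2\varepsilon^{-14}\big)$$
weights.

We now return to regularized least squares with corrupted labels. Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, where $x\sim\mu$ and $y\in\{\pm1\}$. Each label is flipped independently with probability $c<\frac12$, giving $z_i$. Fix a margin $\delta>0$, and let $[f]$ be $f/\delta$ clipped to $[-1,1]$.

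**Theorem 5 (Generalization).** Consider ReLU networks, with $\varepsilon\le\min(1,\delta)$ and $n\ge CL^{13}R^2\varepsilon^{-16}$.

1. On any $n$ points of the unit ball, the Rademacher complexity of $\mathcal F_R$, averaged over $W^0$, is at most $\varepsilon$.
2. Let $f$ minimize $\sum_i([f](x_i)-z_i)^2$ over $\mathcal F_R$, and let $g$ be a $\pm1$ network provided for $f$ by Theorem 4. The expected error of $\mathrm{sign}\,g$ on clean labels exceeds the Bayes error by at most
$$\frac{\mathbb E\mathcal A+C\sqrt{\varepsilon/\delta}}{1-2c},\qquad \mathcal A=\inf_{f'\in\mathcal F_R}\big\|[f']-(1-2c)\mathbb E[y|x]\big\|_\mu .$$

If $\mathcal F_R$ is empty, we set its complexity to $0$ and $\mathcal A=1$. In that case, and on the exceptional event of Theorem 4, $g$ is arbitrary.

**Theorem 6 (Lower bound).** For every $\alpha\in(0,1)$ there is $p$ such that the following holds for all large powers of two $r$. There are a distribution $\mu$ and a ReLU network $f$ with weights in $\mathcal B$, with $L=2$, $d=r$ and width $2r$, such that
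$$\|f-g\|_\mu\ge(\log r)^{-p}$$
for every measurable function $g$ of at most $r^\alpha$ linear forms of $x$. Moreover, if $m\ge2r$ and $s_1,s_2\le\frac13$, then $f\in\mathcal F_{20r}$ with probability at least $1-2e^{-m/2}$.

Thus no bound of the form $R^\alpha\,\mathrm{poly}(1/\varepsilon)$ with $\alpha<1$ holds for the width, even if the depth and activations of the approximant are unrestricted.

### 4.2 Consequences

**Remark 1.** Regularization bounds $R$. Suppose that all $\|W_l^0\|\le1$. A minimizer over $\mathcal B$ of the mean squared error plus $\lambda\sum_l\|W_l-W_l^0\|_F^2$ lies within squared distance $1/\lambda$ of $W^0$. An $\ell_\infty$ constraint that lets each entry move by at most $\zeta/\sqrt m$ gives squared distance at most $L\zeta^2m$.

**Remark 2.** For a loss with values in $[0,1]$, consider the Gibbs posterior on $n$ samples at unit temperature, with prior $\gamma$ restricted to $\mathcal B$. It has $K\le n+\log(1/\gamma(\mathcal B))$. If $s_l\le\frac13$, Theorem 2 gives width $O(1+n/m)$ at fixed $L$ and $\varepsilon$. This is $o(m)$ throughout the over-parametrized regime $n=o(m^2)$.

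**Remark 3.** If the first layer may stay real-valued, Theorem 4 holds at the original depth, with width $CL^6R\varepsilon^{-6}\log(2LR/\varepsilon)$.

**Remark 4.** The randomness of $W^0$ is essential. If the matrices of Theorem 6 serve as the initialization, a network at distance zero from it needs width $(m/2)^\alpha$.

## 5 TWO COMPRESSION SCHEMES

### 5.1 Networks near a Gaussian law

The input is $\theta\in\mathcal B$, the numbers $s_l$, and integers $T\le k$.

**Step 1 (Calibration).** Draw $t$ uniformly from $\{0,\dots,T-1\}$ and draw $x_1,\dots,x_t\sim\mu$. For $0\le l<L$, the columns of $U_l$ are the Gram–Schmidt basis of $h_l(x_1),\dots,h_l(x_t)$. Let $U_L$ be an orthonormal basis of the span of $v$. Put $M_l=W_lU_{l-1}$.

**Step 2 (Selection).** Draw $S\in\{\pm1\}^{k\times d}$ uniformly and put $\hat U_0=SU_0/\sqrt k$. For each $l\ge1$, let $u_i$ and $m_i$ be the rows of $U_l$ and $M_l$. Draw $i_1,\dots,i_k$ independently from
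$$\pi_i\propto\frac1m+\frac{\|u_i\|^2+\|m_i\|^2}{T}.$$
Let $J_l\in\mathbb R^{k\times m}$ select these coordinates, and put $D_l=\mathrm{diag}((k\pi_{i_b})^{-1/2})$ and $\hat U_l=D_lJ_lU_l$. For all $l\ge0$, obtain $V_l$ from $\hat U_l$ by lowering to $1$ the singular values that exceed $1$.

**Step 3 (Fresh noise).** With independent standard Gaussian $k\times k$ matrices $\Gamma_l$, put
$$N_l=J_lM_lV_{l-1}^T+\frac{s_l}{\sqrt m}\Gamma_l(I-V_{l-1}V_{l-1}^T),$$
$$\hat h_0=Sx/\sqrt k,\qquad\hat h_l=D_l\phi_l(N_l\hat h_{l-1}),\qquad\hat f(x)=v^TU_LV_L^T\hat h_L.$$
After adjacent linear maps are merged, this is a network with $L$ hidden layers of width $k$.

**Step 4 (Binarization, ReLU only).** By homogeneity the weight matrices are $D_lN_l$ and the row $v^TU_LV_L^T$. Set to zero every row of norm greater than $4$. Then replace each matrix by the product in Lemma 2, with $k'=\lceil k^2/T\rceil$.

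**Lemma 2.** Let $W$ have at most $k$ rows, each of norm at most $4$. One can efficiently sample sign matrices $A,B$ with inner dimension $k'$ such that for every $h$,
$$\mathbb E\Big\|\frac7{k'}ABh-Wh\Big\|^2\le\frac{49k}{k'}\|h\|^2.$$

**Lemma 3.** Condition on $\theta\in\mathcal B$, on Step 1 and on $x$. Let $\Psi_l$ be the mean-field layer of $(\phi_l,s_l,M_l,U_l)$, let $\hat a_l=\mathrm{st}_{V_l}(\hat h_l)$, and suppose $\beta:=25\sqrt{T/k}\le1$. Then $\mathbb E\|\hat a_0-\mathrm{st}_{U_0}(x)\|^2\le\beta^2$. Conditionally on the earlier layers, with or without Step 4,
$$\mathbb E\|\hat a_l-\Psi_l(\hat a_{l-1})\|^2\le\beta^2\|\hat a_{l-1}\|^2.$$

### 5.2 Arbitrary networks

For $z\in(\mathbb R^q)^m$ write $|z|_m^2=\frac1m\sum_i\|z_i\|^2$.

**Definition 3.** A *template* of depth $l$ consists of a finite rooted tree with all leaves at depth $l$, a number $b>0$, and a function $\psi:\mathbb R^q\to\mathbb R$ at each internal node with $q$ children. Each $\psi$ is continuous with finitely many affine pieces. An *instance* assigns to each edge an $m\times m$ matrix of norm at most $b$.

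Every leaf outputs $x\in\mathbb R^m$. A node whose children output $h^1,\dots,h^q$ along edges with matrices $A_1,\dots,A_q$ has *argument* $z=(A_1h^1,\dots,A_qh^q)\in(\mathbb R^q)^m$ and outputs $(\psi(z_i))_{i\le m}$.

**Definition 4.** The *channel* of cost $p\in(0,1]$, for matrices of norm at most $b$, is the random map
$$A\mapsto\Big(\frac{m}{\lceil pm\rceil}A+b\,p^{-3/2}\tilde G\Big)\Pi .$$
Here $\Pi$ projects onto a uniformly random subspace of dimension $\lceil pm\rceil$. The matrix $G$ is independent of $\Pi$ and has independent $\mathcal N(0,1/m)$ entries, and $\tilde G$ is $G$ with its singular values clipped at $3$.

The output of a channel has mean $A$, and its norm is bounded independently of $m$.

**Definition 5.** A *simulation* of a template is a second template of the same depth together with a finite recipe, both independent of $m$. The recipe starts from the matrices of an instance and repeatedly passes available matrices through independent channels. Each edge of the second template receives the output of its own *final* channel, which is used nowhere else. The *cost* of the simulation is the total cost of the final channels.

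**Lemma 4.** For every template and all $\varepsilon,\eta>0$ there is a simulation of cost at most $\eta$ with the following property. For all $m\ge3$, all instances and all $x$ with $|x|_m\le1$, the original output $h$ and the simulated output $\hat h$ satisfy $|\mathbb E\hat h-h|_m\le\varepsilon$. Moreover, $\mathrm{Var}(v^T\hat h/\sqrt m)=O(1/m)$, uniformly over instances, inputs and $\|v\|\le1$.

## 6 CONCLUSION

Wide ReLU networks are always compressible on the scale of their normalized margin. Near a Gaussian initialization they can be efficiently reduced to $\pm1$ networks of width proportional to $R$.

The results have limits. They concern fully connected networks, and they are uninformative when the output is much smaller than the product of the spectral norms, as in lazy training. The powers of $L/\varepsilon$ are probably not optimal, and we report no experiments. A usable bound on $m_0$ in Theorem 1 and an extension to attention layers remain open.

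## A USEFUL TECHNICAL RESULTS

**(A1) Gaussian Poincaré inequality.** For standard Gaussian $\xi$, $\mathrm{Var}\,F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.

**(A2) Transportation [23].** If $\xi'$ has relative entropy $\kappa$ with respect to a standard Gaussian $\xi$, the two can be coupled so that $\mathbb E\|\xi-\xi'\|^2\le2\kappa$.

**(A3) Concentration [24, Chapter 5].** Let $m\ge3$. Consider finitely many independent matrices, each either Haar distributed on $SO(m)$ or with independent $\mathcal N(0,1/m)$ entries. If $F$ is $1$-Lipschitz in the Euclidean norm of all their entries, then $\mathbb P(|F-\mathbb EF|>u)\le2e^{-mu^2/C}$. We also use the standard fact that a matrix with at most $m$ rows and columns and independent $\mathcal N(0,1/m)$ entries has norm above $3$ with probability at most $e^{-m/2}$.

**(A4) Weighted approximation.** For Lipschitz $\psi:\mathbb R^q\to\mathbb R$, the infimum of $\sup_ue^{-\|u\|}|P(u)-\psi(u)|$ over polynomials $P$ is zero. Indeed, suppose a finite signed measure $\nu$ annihilates every $e^{-\|u\|}P(u)$. The Fourier transform of $e^{-\|u\|}\nu$ is real analytic with zero Taylor series at the origin, so $\nu=0$. By Hahn–Banach these functions are dense in $C_0(\mathbb R^q)$.

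**(A5) Representation [25].** Every continuous function with finitely many affine pieces is computed by a finite ReLU network with biases.

**(A6) Normal approximation [26].** A sum of independent centered variables $Y_i$ with total variance $\omega^2$ is within $\omega^{-2}\sum_i\mathbb E|Y_i|^3$ of $\mathcal N(0,\omega^2)$ in the $1$-Wasserstein distance.

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 1

In the Hilbert space of square-integrable random vectors, $U\bar w$ is the orthogonal projection of $H$ onto the constant vectors in the range of $U$, and $\bar\rho$ is the norm of the remainder. Hence $\|\Psi(a)\|^2=\mathbb E\|H\|^2$, and
$$\|\Psi(a)-\Psi(a')\|^2\le\mathbb E\|H(a,\xi)-H(a',\xi)\|^2\le\|M(w-w')\|^2+s^2(\rho-\rho')^2.$$
Since $\Psi(0)=0$, part 1 follows.

For part 2, first take Gaussian $\xi$, and put $e=U^TH-\bar w$ and $N=\|H-U\bar w\|$. The coordinates of $H$ are independent and have variance at most $\rho^2/m$, so $\mathbb E\|e\|^2\le T\rho^2/m$. The function $N$ is $(\rho/\sqrt m)$-Lipschitz in $\xi$ and $\mathbb EN^2=\bar\rho^2$. By (A1),
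$$\mathbb E(N-\bar\rho)^2=2\bar\rho(\bar\rho-\mathbb EN)\le2\,\mathrm{Var}\,N\le2\rho^2/m.$$
Since $\|H-UU^TH\|$ differs from $N$ by at most $\|e\|$, the $L^2$ norm of $\|\mathrm{st}_U(H)-\Psi(a)\|$ is at most $4\rho\sqrt{T/m}$. This last function is also $(\rho/\sqrt m)$-Lipschitz in $\xi$, so (A2) finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $B$ be a uniform sign matrix. Given $B$, draw independent signs $A_{ij}$ with mean
$$\frac47\,\mathrm{Im}\prod_r\Big(1+\frac{\sqrt{-1}}4W_{ir}B_{jr}\Big).$$
This is possible because the modulus is at most $\frac47\sqrt e<1$. Expanding the product gives $\mathbb EA_{ij}B_{jr}=W_{ir}/7$. For fixed $i$, the $k'$ variables $7A_{ij}(Bh)_j$ are therefore independent, with mean $(Wh)_i$ and second moment $49\|h\|^2$. Average over $j$ and sum over $i$. ∎

### B.3 Proof of Lemma 3

We drop the layer index and put $q=3T/k\le\frac14$.

**A deterministic bound.** For a target state $(\bar w,\bar\rho)$ define
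$$E_1=\|\hat U^T\hat h-\bar w\|,\qquad E_2=\|(\hat U^T\hat U-I)\bar w\|,\qquad E_3=\big|\|\hat h-\hat U\bar w\|-\bar\rho\big|.$$
We have $V=\hat Ug(\hat U^T\hat U)$ with $g(\lambda)=\min(1,\lambda^{-1/2})$. Both $|g(\lambda)-1|$ and $\sqrt\lambda\,|g(\lambda)-1|$ are at most $|\lambda-1|$. Thus $\|V^T\hat h-\bar w\|\le E_1+E_2$ and $\|(V-\hat U)\bar w\|\le E_2$. It follows that $\|VV^T\hat h-\hat U\bar w\|\le E_1+2E_2$, and so
$$\|\mathrm{st}_V(\hat h)-(\bar w,\bar\rho)\|\le2E_1+3E_2+E_3.\tag{1}$$

**A hidden layer.** Let $a=(w,\rho)$ be the incoming state, $\alpha=\|a\|$, and $(\bar w,\bar\rho)=\Psi(a)$. The rows $\hat u_b$ of $\hat U$ and the entries $\hat h_b$ of $\hat h$ form $k$ independent, identically distributed pairs:
$$\hat u_b=\frac{u_{i_b}}{\sqrt{k\pi_{i_b}}},\qquad\hat h_b=\frac{\phi(m_{i_b}\cdot w+s\rho\,\xi_b/\sqrt m)}{\sqrt{k\pi_{i_b}}},\qquad\xi_b\sim\mathcal N(0,1).$$
The normalizing constant of $\pi$ is at most $3$. Hence
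$$\|\hat u_b\|^2\le q,\qquad\frac{\|m_i\|^2}{k\pi_i}\le q,\qquad\frac1{mk\pi_i}\le\frac3k\le q.\tag{2}$$
Also $\mathbb E\hat U^T\hat h=\bar w$, $\mathbb E\hat U^T\hat U=I$ and $\mathbb E\|\hat h\|^2\le\alpha^2$. Bounding variances by second moments gives $\mathbb EE_1^2\le q\alpha^2$ and $\mathbb EE_2^2\le q\alpha^2$.

Put $r_b=\hat h_b-\hat u_b\cdot\bar w$, so that $k\,\mathbb Er_1^2=\bar\rho^2$. Given $i_b$, (2) shows that $r_b$ has second moment at most $4q\alpha^2$ and is $\sqrt q\,\alpha$-Lipschitz in $\xi_b$. Applying (A1) to $r_b^2$ yields $\mathbb Er_b^4\le8q\alpha^2\,\mathbb Er_b^2$. Therefore
$$\mathbb EE_3^2\le\bar\rho^{-2}\,\mathrm{Var}\Big(\sum_br_b^2\Big)\le8q\alpha^2,$$
and $E_3=0$ if $\bar\rho=0$. By (1), the $L^2$ error is at most $(5+\sqrt8)\sqrt q\,\alpha\le14\sqrt{T/k}\,\alpha$.

**The input layer.** Take $(\bar w,\bar\rho)=\mathrm{st}_{U_0}(x)$. A uniform sign vector $\sigma$ satisfies $\mathbb E(\sigma\cdot u)^4\le3\|u\|^4$, so $\mathbb E[\|U_0^T\sigma\|^2(\sigma\cdot u)^2]\le3T\|u\|^2$ by Cauchy–Schwarz. These give the same bounds on $E_1,E_2,E_3$ with $\alpha=1$.

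**Binarization.** By (2), row $b$ of $DN$ has norm at most $\sqrt q+2\sqrt3<4$, unless row $b$ of $\Gamma$ has norm above $2\sqrt k$. The latter has probability at most $e^{-k/2}$.

The pre-activations $z_b$ produced by $DN$ are Gaussian given $i_b$, and $\sum_b\mathbb Ez_b^2\le\alpha^2$. By Cauchy–Schwarz, applied conditionally on $i_b$, deleting rows causes $L^2$ error at most $3^{1/4}e^{-k/8}\alpha\le2\alpha/\sqrt k$. Lemma 2 adds at most $7\sqrt{4/3}\sqrt{k/k'}\,\alpha\le9\sqrt{T/k}\,\alpha$. Both $\phi$ and $\mathrm{st}_V$ are $1$-Lipschitz, so the total error is at most $25\sqrt{T/k}\,\alpha$. ∎

### B.4 Proof of Lemma 4

Constants here may depend on the templates and recipes, but not on $m$, the instance or $x$.

**Concentration.** In any simulation, all matrices have bounded norm and all vectors have bounded $|\cdot|_m$. Write each $\Pi$ as a fixed projection conjugated by a Haar matrix. Clipping singular values is a Euclidean projection onto a convex set, hence $1$-Lipschitz. So every computed vector is an $O(1)$-Lipschitz function of the Haar and Gaussian matrices, with values measured in $|\cdot|_m$. Now (A3) gives the variance bound in the lemma. It also gives:

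> (†) Every coordinate of a computed vector, minus its mean, is subgaussian with a constant that depends only on the simulation.

**Induction.** We induct on the depth $l$, for all templates at once. Depth $0$ is trivial. For $l\ge1$, simulate the subtrees below the root and pass each root edge through its own channel of small cost. Channels are independent and unbiased, so we obtain:

> (∗) For every template of depth $l$ and all $\delta,\eta'>0$, the argument $z$ of the root has a simulated version $\hat z$ of cost at most $\eta'$ with $|\mathbb E\hat z-z|_m\le\delta$.

It remains to handle the root function $\psi:\mathbb R^q\to\mathbb R$.

*Step 1: a pilot.* By (∗), choose $z^0$ of cost at most $\eta/2$ whose mean $a=\mathbb Ez^0$ satisfies $|\psi(a)-\psi(z)|_m\le\varepsilon/5$.

The pilot $z^0$ is itself the root argument of a random instance of a template of depth $l$. Draw an independent copy of that instance and apply (∗) to it. By Jensen's inequality, we obtain an estimate whose mean is arbitrarily close to $a$, at arbitrarily small cost. The channels that produce the copy are not final, so they cost nothing. Repeating this gives as many mutually independent estimates of $a$ as we need, all independent of $z^0$.

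*Step 2: a gate.* Let $g:\mathbb R^q\to[0,1]$ be continuous, with $g(u)=1$ for $\|u\|\le D$ and $g(u)=0$ for $\|u\|\ge2D$. With $n_i=z_i^0-a_i$,
$$\big|\mathbb E\big[(1-g(z_i^0))(\psi(z_i^0)-\psi(a_i))\big]\big|\le\frac{\mathrm{Lip}(\psi)}D\,\mathbb E\big[\|n_i\|\,\|a_i+n_i\|\big].$$
By (†) and the boundedness of $|a|_m$, we can fix $D$ so that this vector has $|\cdot|_m$ norm at most $\varepsilon/5$.

Again by (†), $\chi_i:=\mathbb Eg(z_i^0)\le C_0e^{-\|a_i\|}$ for some constant $C_0$. By (A4), fix a polynomial $P$ of degree at most $t$, where $t\ge1$, such that
$$C_0e^{-\|u\|}|P(u)-\psi(u)|\le\varepsilon/5\qquad\text{for all }u.$$

*Step 3: evaluating the polynomial.* Define $\tilde P(u^1,\dots,u^t)$ by replacing each monomial $u_{r_1}\cdots u_{r_j}$ of $P$ by $u^1_{r_1}\cdots u^j_{r_j}$. It is affine in each argument, and $\tilde P(u,\dots,u)=P(u)$.

Take estimates $z^1,\dots,z^t$ from Step 1, each of cost at most $\eta/(2t)$, with $|\mathbb Ez^j-a|_m\le\delta_j$. Let $\Lambda_j^2$ bound $\mathbb E\|z_i^j-\mathbb Ez_i^j\|^2$. Let $\bar z^j$ be $z^j$ with its entries clipped to $[-N_j,N_j]$, and put $b^j=\mathbb E\bar z^j$. Clipping is $1$-Lipschitz and moves a point $u$ by at most $\|u\|^2/N_j$. Hence
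$$\|b_i^j-a_i\|\le\|\mathbb Ez_i^j-a_i\|+\frac{\|a_i\|^2+\Lambda_j^2}{N_j}.$$
Now change the arguments of $\tilde P$ from $a_i$ to $b_i^j$, in the order $j=1,\dots,t$. The factor $\chi_i$ absorbs all powers of $\|a_i\|$, so
$$\Big|\Big(\chi_i\big[\tilde P(b_i^1,\dots,b_i^t)-P(a_i)\big]\Big)_{i\le m}\Big|_m\le\sum_{j=1}^tK_j\Big(\delta_j+\frac{1+\Lambda_j^2}{N_j}\Big),$$
where $K_j$ depends only on $P$, $C_0$ and $N_1,\dots,N_{j-1}$. For $j=1,\dots,t$ in turn, choose $\delta_j$ small, then choose the estimate $z^j$, which fixes $\Lambda_j$, and then choose $N_j$ large. This makes the sum at most $\varepsilon/5$.

*Step 4: the new root.* Put
$$\Theta_i=\psi(z_i^0)+g(z_i^0)\big[\tilde P(\bar z_i^1,\dots,\bar z_i^t)-\psi(z_i^0)\big].$$
By independence,
$$\mathbb E\Theta_i-\psi(a_i)=\mathbb E\big[(1-g(z_i^0))(\psi(z_i^0)-\psi(a_i))\big]+\chi_i\big[\tilde P(b_i^1,\dots,b_i^t)-\psi(a_i)\big].$$
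Thus $|\mathbb E\Theta-\psi(z)|_m\le4\varepsilon/5$.

The second term of $\Theta_i$ is unchanged if the entries of $z_i^0$ are clipped at $2D$. It is therefore a continuous function on a compact box, composed with clipping. Replace it by a piecewise affine function within $\varepsilon/5$ in the supremum norm. Joining the $t+1$ trees at a root with the resulting function gives a simulation of cost at most $\eta$. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

We may assume $\varepsilon\le1$. Pad $x$ and $W_1$ with zeros and multiply $x$ by $\sqrt m$. The network becomes an instance of the path template with ReLU nodes, and $f_\theta=v^Th/\sqrt m$. Apply Lemma 4.

Fix an $\varepsilon$-net of the unit ball of $\mathbb R^m$ with at most $(3/\varepsilon)^m$ points. Let $\hat v$ be the point nearest to $v$, and put $\hat f=\hat v^T\hat h/\sqrt m$. The bias is at most $2\varepsilon$ at every input, so $\mathbb E\|\hat f-f_\theta\|_\mu^2\le4\varepsilon^2+O(1/m)$.

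Replace $\tilde G$ by $G$ in the final channels. With probability $1-o(1)$ this changes nothing. Let $Q_\theta$ be the resulting law of the edge matrices and $\hat v$. For large $m$, uniformly in $\theta$ and $\mu$, the event $E_\theta=\{\|\hat f-f_\theta\|_\mu\le4\varepsilon\}$ has $Q_\theta(E_\theta)\ge\frac12$.

*Size.* An edge of cost $p$ factors through $\lceil pm\rceil$ dimensions. Linear layers are realized using $u=\phi(u)-\phi(-u)$. By (A5), the node functions need $O(m)$ weights. This gives a fixed architecture with $C\eta m^2+O(m)$ weights that reads $\eta m+O(1)$ linear forms of $x$.

*Counting.* Let $Q_0$ be the law under which $\hat v$ is uniform on the net and the edges carry independent matrices $b\,p^{-3/2}G\Pi$. Condition on the inputs of the final channels. An input $A$ shifts the Gaussian matrix by at most $A/p$, which contributes relative entropy at most
$$\frac{m\|A\|_F^2}{2p^2\,b^2p^{-3}}\le\frac{pm^2}2.$$
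By data processing and convexity, $\mathrm{KL}(Q_\theta\|Q_0)\le K:=\eta m^2/2+m\log(3/\varepsilon)$. The inequality $\mathrm{KL}(Q_\theta\|Q_0)\ge Q_\theta(E)\log(1/Q_0(E))-\log2$ now gives $Q_0(E_\theta)\ge\frac14e^{-2K}$.

Functions $f_\theta$ that are more than $8\varepsilon$ apart have disjoint events $E_\theta$. A maximal family of such functions thus has at most $4e^{2K}$ members. Choosing one network from each of their events gives a $12\varepsilon$-cover. Rescaling $\varepsilon$ and $\eta$ completes the proof. ∎

### C.2 Proof of Theorem 2

For an input $x$, define $\bar a_0=\mathrm{st}_{U_0}(x)$ and $\bar a_l=\Psi_l(\bar a_{l-1})$. Write $\bar a_L=(\bar w_L,\bar\rho_L)$ and put $\bar f(x)=v^TU_L\bar w_L$. We compare both networks with $\bar f$.

**The narrow network.** We may assume $\beta(L+2)\le1$. On $\{\theta\in\mathcal B\}$, Lemmas 1 and 3 give, by induction,
$$\|\hat a_l\|_{L^2}\le(1+\beta)^{l+1},\qquad\|\hat a_l-\bar a_l\|_{L^2}\le(1+\beta)^{l+1}-1.$$
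Binarizing the output row adds at most $\beta\|\hat a_L\|_{L^2}$. Hence, for every $x$,
$$\|\hat f(x)-\bar f(x)\|_{L^2}\le2\beta(L+2).\tag{3}$$

**The wide network.** Draw $x_1,\dots,x_T\sim\mu$ independently of $\theta$, and condition on them. A superscript $j$ marks objects built from the calibration points $x_1,\dots,x_{j-1}$. Let $a_l^j=(w_l^j,\rho_l^j)$ be the state of $h_l(x_j)$ with respect to $U_l^j$.

If $\rho_{l-1}^j>0$, let $e_{j,l}$ be the normalized Gram–Schmidt residual of $h_{l-1}(x_j)$, and put $\xi_{j,l}=\sqrt m\,W_le_{j,l}/s_l$. Otherwise let $\xi_{j,l}$ be an auxiliary independent standard Gaussian vector. In both cases
$$h_l(x_j)=\phi_l\big(M_l^jw_{l-1}^j+s_l\rho_{l-1}^j\,\xi_{j,l}/\sqrt m\big).\tag{4}$$

For fixed $l$, the vectors $e_{j,l}$ are orthonormal and depend only on $W_1,\dots,W_{l-1}$. So if $\theta\sim\gamma$, the $\xi_{j,l}$ are independent standard Gaussian vectors, independent of $v$. By data processing, the actual law of $(v,(\xi_{j,l}))$ has relative entropy at most $K$ with respect to this product law.

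Order the pairs $(j,l)$ lexicographically. Let $\kappa_{j,l}$ be the relative entropy, with respect to $\mathcal N(0,I_m)$, of the conditional law of $\xi_{j,l}$ given $v$ and the preceding $\xi$'s. The chain rule gives
$$\sum_{j,l}\mathbb E\kappa_{j,l}\le K.\tag{5}$$

The columns of $M_l^j$ are among the vectors $s_l\xi_{j',l}/\sqrt m$ with $j'<j$. Induction using (4) shows that $M_l^j$, $U_l^j$ and $a_{l-1}^j$ are determined by $v$ and the $\xi$'s preceding $(j,l)$. Define
$$Z_{j,l}=\frac{\|a_l^j-\Psi_l^j(a_{l-1}^j)\|}{\rho_{l-1}^j}.$$
If the denominator vanishes then so does the numerator, and we put $Z_{j,l}=0$. Part 2 of Lemma 1, applied conditionally, gives
$$\|Z_{j,l}\|_{L^2}\le4\sqrt{T/m}+\sqrt{2\,\mathbb E\kappa_{j,l}/m}.$$

On $\{\theta\in\mathcal B\}$, every $\rho_l^j\le1$ and every $\Psi_l^j$ is $1$-Lipschitz. Hence $|f_\theta(x_j)-\bar f^j(x_j)|\le\sum_lZ_{j,l}$. Take $j=t+1$, which is uniform on $\{1,\dots,T\}$. By (5) and Cauchy–Schwarz,
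$$\big\|\mathbf 1_{\theta\in\mathcal B}\big(f_\theta(x_{t+1})-\bar f(x_{t+1})\big)\big\|_{L^2}\le4L\sqrt{\frac Tm}+\sqrt{\frac{2LK}{mT}}.$$
Now average over the inputs. The point $x_{t+1}$ is independent of $\theta$, $t$ and $x_1,\dots,x_t$, so it is a fresh test input. Adding (3) and using $k\le m$ proves the theorem. ∎

### C.3 Proof of Theorems 3 and 4

Choose a large constant $C_1$, and then large constants $C_2,C_3$. Put
$$\tau=\frac{\varepsilon}{C_1L},\qquad T=\lceil C_2L^3R\varepsilon^{-4}\rceil,\qquad k=\lceil C_3L^2T\varepsilon^{-2}\rceil,\qquad k'=\lceil k^2/T\rceil.$$

**The case $m<k$.** Theorem 3 is trivial. For Theorem 4, apply Lemma 2 directly to $W_1,\dots,W_L,v^T$. Each factor adds relative $L^2$ error at most $7\sqrt{T/k}$. The total error is at most $CL\sqrt{T/k}\le\varepsilon/2$, and Markov's inequality applies. There is no exceptional event in this case.

**The algorithm for $m\ge k$.** Put $\tilde\theta=\theta+\tau G$, where $G$ has independent $\mathcal N(0,1/m)$ entries. Divide each of the $L+1$ factors by $b=1+3\tau$, as in Section 3.1, and call the result $\theta'$. If $\theta'\in\mathcal B$, run the scheme with $s_l'=(s_l^2+\tau^2)^{1/2}/b$, where $s_{L+1}=0$. Then undo the scaling.

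Except with probability $(L+1)e^{-m/2}\le\frac18$, all blocks of $G$ have norm at most $3$. In that case $\theta'\in\mathcal B$, and telescoping over the layers gives
$$|f_{\tilde\theta}-f_\theta|\le b^{L+1}-1\le\varepsilon/2.$$

**Uniformity over $\mathcal F_R$.** Let $\mathcal D$ be the set of $\theta\in\mathcal B$ on which the algorithm achieves error at most $\varepsilon$ with probability less than $\frac12$. This set does not depend on $W^0$. Enumerate a countable dense subset of it. Let $\mathcal E$ be the event that some element of this subset satisfies $\sum_l\|W_l-W_l^0\|_F^2<2R$, and on $\mathcal E$ let $\theta$ be the first such element. It suffices to show that $\mathbb P(\mathcal E)\le e^{-mR}$.

Suppose otherwise, and condition on $\mathcal E$. Compare the law of $(W^0,\tilde\theta)$ with the law under which $W^0$ is unconditioned and $\tilde\theta=(W^0,0)+\tau G$. By the chain rule, the relative entropy is at most
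$$\log\frac1{\mathbb P(\mathcal E)}+\frac{m(2R+1)}{2\tau^2}\le\frac{3mR}{\tau^2}.$$
So Theorem 2 applies to $\theta'$ with $K=3mR/\tau^2$. Its error bound is
$$CL\sqrt{\frac Tk}+\sqrt{\frac{6LR}{\tau^2T}}\le\frac\varepsilon8.$$
Since $b^{L+1}\le2$, Markov's inequality shows that the algorithm fails with probability at most $\frac14+\frac18<\frac12$. This contradicts $\theta\in\mathcal D$. The argument is the same with and without Step 4.

**Size.** Without Step 4 the width is $k$. With Step 4 the output is a fixed positive multiple of
$$A_{L+1}B_{L+1}\,\phi\big(A_LB_L\cdots\phi(A_1B_1Sx)\big).\tag{6}$$
Insert $u=\phi(u)-\phi(-u)$ between adjacent matrices. The result is a fully connected $\pm1$ network with $2L+2$ hidden layers, width at most $2k'$, and at most $C(kd+Lkk')$ weights. When $m<k$, the matrix $S$ is absent. ∎

### C.4 Proof of Theorem 5

Apply Theorem 4 to the empirical distribution of the $n$ points. The exceptional event is empty unless $m\ge k$, so its probability is at most $e^{-k}\le\varepsilon$.

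Outside this event, choose for each $\sigma\in\{\pm1\}^n$ a maximizer $f_\sigma\in\mathcal F_R$ of $\sum_i\sigma_if(x_i)$. Run the algorithm $n+1$ times on each $f_\sigma$, using the same $n+1$ independent matrices $S$ for all $\sigma$. For a given $\sigma$, all runs fail with probability at most $2^{-n-1}$. Hence some choice of these matrices works for every $\sigma$.

With that choice there are at most $(n+1)2^{CLkk'}$ functions of the form (6). Clip them to $[-1,1]$, which does not increase their distance from any $f_\sigma$. Massart's finite class lemma bounds the averaged Rademacher complexity by
$$2\varepsilon+C\sqrt{\frac{Lkk'+\log(n+1)}n}\le3\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/3$ proves part 1.

For part 2, put $\bar z(x)=\mathbb E[z|x]=(1-2c)\mathbb E[y|x]$. The loss is $(4/\delta)$-Lipschitz in $f(x)$. Symmetrization, contraction and part 1 give
$$\mathbb E\big[\|[f]-\bar z\|_\mu^2-\mathcal A^2\big]\le C\varepsilon/\delta,$$
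where the expectation is restricted to nonempty $\mathcal F_R$. Outside the exceptional event, $\|[\kappa g]-[f]\|_\mu\le\varepsilon/\delta$.

For any function $u$, the excess error of $\mathrm{sign}\,u$ is at most
$$\mathbb E\big[\,|\mathbb E[y|x]|\,\mathbf 1\{u\bar z\le0\}\big]\le\frac{\|u-\bar z\|_\mu}{1-2c}.$$
Take $u=[\kappa g]$. The exceptional event adds at most $\varepsilon$, and the case of empty $\mathcal F_R$ is covered by $\mathcal A=1$. ∎

### C.5 Proof of Theorem 6

**Construction.** Fix an even integer $t$ with $t(1-\alpha)>2$. Put mass $2^{1-t}\binom tj$ at the point $-1+2j/t$, using even $j$ for a measure $\nu_0$ and odd $j$ for a measure $\nu_1$. These are symmetric probability measures on $[-1,1]$. Their difference is a finite difference of order $t$, so their moments agree below order $t$ and differ at order $t$.

Let $F$ be the symmetric orthogonal Hadamard matrix of size $r$, with entries $\pm r^{-1/2}$ and constant first column. Put $\varrho=1/\log r$. Under hypothesis $j\in\{0,1\}$, set $z_1=0$, draw $z_2,\dots,z_r$ independently from $\nu_j$, and let
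$$u=\varrho Fz,\qquad X_i=(1+u_i)\xi_i,\qquad x=\frac X{2\sqrt r},$$
with $\xi$ standard Gaussian. Let $\mu$ be the equal mixture of the two hypotheses, with $x$ replaced by $0$ when $\|x\|>1$. That event has probability $o(1)$.

Take
$$W_1=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix},\qquad W_2=\frac12\begin{pmatrix}F&F\\-F&-F\end{pmatrix}.$$
Let $v$ have entries $(2r)^{-1/2}$, except for zeros in positions $1$ and $r+1$. These weights lie in $\mathcal B$. With $|X|$ denoting entrywise absolute values,
$$8f(x)=\frac1r\sum_{l\ge2}\big|(F|X|)_l\big|.$$

**The network separates the hypotheses.** By Hoeffding's inequality, $\|u\|_\infty\le\frac14$ except with probability $2re^{-\log^2r/32}$. On this event, with $c_0=\sqrt{2/\pi}$ and $l\ge2$,
$$(F|X|)_l=c_0\varrho z_l+\sum_iF_{li}(1+u_i)(|\xi_i|-c_0).$$
Given $z$, the sum has variance $(1-c_0^2)(1+\varrho^2\|z\|^2/r)$. This equals $\omega^2+O_{\mathbb P}(r^{-1/2})$, where $\omega$ is deterministic, is the same under both hypotheses, and satisfies $\omega^2\to1-c_0^2$.

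Put $\chi(a)=\mathbb E|a+\omega\xi_1|$. The function $f$ is $O(r^{-1/2})$-Lipschitz in $\xi$. By (A1), (A6) and Chebyshev's inequality, under hypothesis $j$,
$$8f(x)=\int\chi(c_0\varrho\zeta)\,d\nu_j(\zeta)+O_{\mathbb P}(r^{-1/2}).$$
Since $\chi''$ is twice a centered Gaussian density and $t$ is even, $|\chi^{(t)}(0)|$ is bounded away from zero. By Taylor expansion, $f$ concentrates at two values whose distance $\Delta$ is at least $c_t\varrho^t$, where $c_t>0$.

**Few linear forms do not separate them.** Let $A$ have $k\le r^\alpha$ orthonormal rows. We change the laws of $z_2,\dots,z_r$ from $\nu_0$ to $\nu_1$, one at a time.

Fix $l$, condition on the other coordinates, and write $u=u'+\varrho z_lF_{\cdot l}$. As above, $\|u'\|_\infty\le\frac14$ except with probability $2re^{-\log^2r/32}$. Given $z_l=\zeta$, the vector $AX$ has a centered Gaussian density $p_\zeta$ with covariance
$$\Sigma(\zeta)=A\,\mathrm{diag}(1+u'+\varrho\zeta F_{\cdot l})^2A^T,\qquad\Sigma(0)\succeq\tfrac9{16}I.$$

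Put $Z=\sqrt{r/k}$. For complex $|\zeta|\le Z$, the diagonal entries change by at most $3\varrho/\sqrt k$, so $\|\Sigma(\zeta)-\Sigma(0)\|_F\le3\varrho$. Write
$$\Sigma(0)^{1/2}\Sigma(\zeta)^{-1}\Sigma(0)^{1/2}=Q_1+\sqrt{-1}\,Q_2$$
with $Q_1,Q_2$ real symmetric. Then $\|Q_1-I\|_F+\|Q_2\|_F=O(\varrho)$. For large $r$, the density extends holomorphically in $\zeta$ to this disc, and
$$\int|p_\zeta|=\prod_i(1+\lambda_i^2)^{1/4}\le2,$$
where the $\lambda_i$ are the eigenvalues of $Q_1^{-1/2}Q_2Q_1^{-1/2}$.

By Cauchy's formula, the Taylor coefficient of order $i$ of $\zeta\mapsto p_\zeta$ has $L^1$ norm at most $2Z^{-i}$. Integration against $\nu_0-\nu_1$ removes all orders below $t$. Summing over $l$, the two laws of $AX$ are within total variation distance
$$r\big(4Z^{-t}+2re^{-\log^2r/32}\big)=o(1).$$

Suppose a function $g$ of $Ax$ satisfied $\|f-g\|_\mu\le\Delta/10$. Then $\mathbb P(|f-g|>\Delta/3)\le0.09$. Thresholding $g$ would identify the hypothesis with error at most $0.09+o(1)$, which is impossible. Hence $p=t+1$ works.

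**Embedding.** With probability at least $1-2e^{-m/2}$, both initial matrices have norm at most $1$. Pad $W_1$ and $v$ with zeros. For the second layer, use the block diagonal matrix formed by $W_2$ and the lower right block of $W_2^0$. These weights lie in $\mathcal B$ and compute $f$. The two layers differ from their initializations by matrices of norm at most $2$ and ranks at most $r$ and $4r$. The squared Frobenius distance is therefore at most $20r$. ∎

## D DERIVATIONS BEHIND THE REMARKS

**Remark 1.** The weights $(W^0,v=0)$ have objective value $1$, which bounds the penalty at a minimizer. For the $\ell_\infty$ constraint, sum over at most $Lm^2$ entries.

**Remark 2.** The posterior has density at most $e^n/\gamma(\mathcal B)$ with respect to $\gamma$. When $s_l\le\frac13$, (A3) gives $\gamma(\mathcal B)\to1$. Apply Theorem 2 conditionally on the training set, with $T$ a large multiple of $1+K/m$.

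**Remark 3.** In (6), the matrices $A_lB_l$ have integer entries of absolute value less than $2^b$, where $b=\lfloor\log_2k'\rfloor+1$. Let $g_{l,i}$ be the activations of layer $l$. We build a network whose layer $l$ contains two copies of $2^{l-1+t}g_{l,i}$ for each $0\le t<(L+1-l)b$. The real-valued first layer produces these directly.

A neuron of the next layer at scale $t$ uses the signed binary digits of its integer weights to read the scales $t,\dots,t+b-1$. It needs coefficient $-2$, $0$ or $2$ on each pair of copies, and each of these is a sum of two signs. The output is formed in the same way. The resulting network computes a positive multiple of (6) and has width at most $2kLb$.

**Remark 4.** This is Theorem 6 with $m=2r$.
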